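\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,braket}
\usepackage[mathscr]{eucal}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\M}{\mathsf M}
\newcommand{\Mh}{{\widehat{\mathsf M}}}
\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\R}{\mathsf R}
\newcommand{\N}{\mathscr N}
\newcommand{\D}{\mathscr D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon_{\rm EG}}
\newcommand{\avgeps}{\overline{\varepsilon}_{\rm EG}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

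\title[The one-shot coding bound by counting eigenvalues]{Quantum communication:\\ the one-shot coding bound by counting eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of Cheng's one-shot random coding bound for entanglement generation over a finite-dimensional quantum channel. The proof covers the same codes, both Petz-type decoders and all orders $\alpha\in[1/2,1)$, and it gives the same constants. The original argument relies on the sharp tilting inequality of Cheng and Liu, whose proof uses Epstein's concavity theorem and two log-majorization theorems. We replace these three theorems by the fact that enlarging a Hermitian matrix cannot reduce its number of positive eigenvalues.
\end{abstract}

\maketitle

\section{Introduction}

A noisy quantum channel can be used to create entanglement. Alice prepares a bipartite pure state and sends one half, and Bob processes what he receives so that the two parties end up close to a maximally entangled state. By the theorem of Lloyd, Shor, and Devetak \cite{Lloyd,Shor,Devetak}, every rate below the coherent information can be reached with vanishing error over many independent channel uses. This paper concerns a non-asymptotic form of that statement and the matrix analysis needed to prove it.

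Two lines of work lead to such bounds. The decoupling method \cite{HHWY} shows that the environment learns little about Alice's system and infers that a decoder exists. Along this route, Berta, Cheng, and Yao \cite{BCY} obtained error exponents in terms of the Petz--R\'enyi coherent information $I_\alpha$. The other line estimates the error of an explicit Petz decoder, as in the work of Beigi, Datta, and Leditzky \cite{BDL} and of Can and Wilde \cite{CW}. Cheng \cite{Cheng} built such decoders from the power $\rho_{\R\B}^\alpha$ of the channel output. For finite-dimensional systems, target Schmidt rank $d\geq2$, and $\alpha\in[1/2,1)$, he proved that the average error satisfies
\begin{equation}
 \avgeps(d)\leq c_\alpha\,2^{-s\,(I_\alpha(\R\rangle\B)_\rho-\log_2d)},
 \qquad s\coloneqq\frac{1-\alpha}{\alpha},
 \qquad c_\alpha\coloneqq s^s(1-s)^{1-s},
 \label{eq:intro}
\end{equation}
with $0^0=1$. This follows from finer bounds, all restated in Theorem~\ref{thm:coding}, one of which is attained by the noiseless channel \cite[Section~3.3]{Cheng}.

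The only earlier proof of these bounds that we know has two parts. The coding part \cite{Cheng} embeds a family of codes into a larger space, compares the embedded source with a block-diagonal operator, and returns to the original space by operator Jensen inequalities for fractional powers. Most of the difficulty lies in the other part, the sharp tilting inequality of Cheng and Liu \cite{CLsharp}, which improves the coefficient of \cite{CL}. Its proof represents an upper bound on the error as an average of $\xi/(1+\xi)$ over a spectral measure, applies $\xi/(1+\xi)\leq c_\alpha\xi^s$, and then bounds the $s$-th moment of the measure. This last step takes three lemmas and two appendices. It uses a derivative identity proved by polynomial approximation, Epstein's concavity theorem \cite{Epstein}, the Ando--Hiai log-majorization \cite{AndoHiai}, and a log-majorization of Bebiano--Lemos--da Provid\^encia type \cite{BLP}.

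In this paper, we prove the whole theorem without any of these tools. The idea is to bound the success probability from below by a quadratic form built from the truncations $(X-\beta I)_+$ of $X=\rho_{\R\B}^\alpha$. The form is convex and monotone, so the random code can be averaged at once, with no enlarged space. Evaluated on resolvents, it is an integral of numbers of positive eigenvalues. The moment bound then reduces to
\[
 (X-\beta I)_+\geq X-\beta I
\]
and a change in the order of integration.

Several ingredients are due to others. The theorem, the codes, and the passage from the operator bounds to the scalar bounds are Cheng's. Averaging the code before estimating the error extends his argument for $\alpha=1$ \cite[Section~4]{Cheng}. From Cheng and Liu \cite[Sections~3--4]{CLsharp} we keep three short steps: symmetrization in an eigenbasis of $X$, the comparison between the two decoders, and the spectral measure together with the scalar inequality. Our contribution is the truncated form and the resulting proof of the moment bound, which replaces \cite[Lemmas~1--3]{CLsharp}.

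That proof also has precedents. Our counting identity is the Birman--Schwinger principle for matrices, and truncating at a level and then integrating over the level is a device of Lieb and Thirring \cite{LT}. Closely related integral formulas underlie the divergences studied in \cite{Frenkel,HT,LHC,YG}. Beigi, Hirche, and Tomamichel \cite[Section~3]{BHT} proved the untilted analogue of the moment bound by integrating over the same pencil $aX+Y$ and applying the Araki--Lieb--Thirring inequality. Finally, the comparison quantity in \eqref{eq:count-bound} was suggested by Hein\"avaara's commutative model for traces of powers of a matrix pencil \cite{Heinavaara}. We do not invoke the results of these papers.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:coding} states the coding theorem, describes the codes, and reduces the theorem to one trace inequality. Section~\ref{sec:tilting} proves that inequality, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:haar} computes the Haar average.

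\section{Entanglement generation and decoding tests}
\label{sec:setting}

Every Hilbert space in this paper has finite dimension. We omit identity operators where no confusion can arise, writing for instance $S+t$ for $S+tI$. The positive part of a Hermitian operator $H$ is $H_+$.

Let $|\M|=|\Mh|=d$, and let $\Phi_{\M\Mh}$ be the projection onto $d^{-1/2}\sum_m\ket m\ket m$. A code for a channel $\N_{\A\to\B}$ consists of a pure state $\psi_{\M\A}$ and a channel $\D_{\B\to\Mh}$. With $\theta_{\M\B}=(\id_\M\otimes\N)(\psi_{\M\A})$, its error is
\[
 \eps\coloneqq1-\Tr\bigl[\Phi_{\M\Mh}\,(\id_\M\otimes\D)(\theta_{\M\B})\bigr].
\]

Call $T_{\M\B}\geq0$ a \emph{decoding test} if $\Tr_\M T=I_\B/d$. Given such a test, the map $\D^*(\ket m\!\bra{m'})\coloneqq d\bra mT\ket{m'}$ is unital and satisfies $(\id_\M\otimes\D^*)(\Phi)=T$, so it is completely positive by Choi's criterion. Its adjoint $\D$ is therefore a decoder, with error
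\begin{equation}
 \eps=1-\Tr[\theta_{\M\B}T_{\M\B}].
 \label{eq:test}
\end{equation}
This is all we need of the duality between recovery and discrimination reviewed in \cite[Section~2]{Cheng}. We also use the dimension bound
\begin{equation}
 H_{\M\B}\leq|\M|\,I_\M\otimes\Tr_\M H_{\M\B},\qquad H_{\M\B}\geq0.
 \label{eq:dimension}
\end{equation}
It holds because the right side is the sum of the conjugates of $H$ by the $|\M|^2$ Weyl unitaries on $\M$, one of which is the identity.

The tests are built from an operator quotient. For $H,S\geq0$ with $\supp H\subseteq\supp S$, put
\begin{equation}
 \frac HS\coloneqq\int_0^\infty(S+t)^{-1}H(S+t)^{-1}\dd t
 \qquad\text{or}\qquad
 \frac HS\coloneqq S^{-1/2}HS^{-1/2},
 \label{eq:quotient}
\end{equation}
where $S^{-1/2}$ is taken on the support. These are the \emph{logarithmic} and \emph{symmetric} quotients. They give the averaged rotated and the ordinary Petz decoder, respectively \cite[Appendix~B]{Cheng}. Each is positive, covariant under isometries, and homogeneous of degree $-1$ in $S$, and $S/S$ is the projection onto $\supp S$.

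\section{Error analysis of one-shot entanglement generation}
\label{sec:coding}

Let $\phi_{\R\A}$ be a pure state and $\rho=\rho_{\R\B}=(\id_\R\otimes\N)(\phi_{\R\A})$. For $\alpha\in[1/2,1)$, take $s\in(0,1]$ and $c_\alpha$ from \eqref{eq:intro}, and abbreviate
\[
 r\coloneqq|\R|,\qquad X\coloneqq\rho^\alpha,\qquad X_\B\coloneqq\Tr_\R X.
\]
Since $1+s=1/\alpha$, we have $\rho=X^{1+s}$. The Petz--R\'enyi coherent information is
\[
 I_\alpha=I_\alpha(\R\rangle\B)_\rho\coloneqq-\frac1s\log_2\Tr\bigl[X_\B^{1+s}\bigr].
\]

\begin{theorem}[One-shot random coding bound {\cite[Theorem~3.1]{Cheng}}]
\label{thm:coding}
Let $\alpha\in[1/2,1)$, and construct the codes of Section~\ref{sec:codes} with either quotient. If $2\leq d\leq r$, the average error of the random code obeys
\begin{align}
 \avgeps(d)&\leq c_\alpha\left(\frac{dr-1}{r^2-1}\right)^{s}
 \Tr\bigl[X\,(rI_\R\otimes X_\B-X)^s\bigr]
 \label{eq:small-op}\\
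 &\leq c_\alpha\left[\frac{dr-1}{r^2-1}\bigl(r\,2^{-I_\alpha}-1\bigr)\right]^s.
 \label{eq:small-sc}
\end{align}
If $d\geq r$, the error of the direct code obeys
\begin{align}
 \eps(d)&\leq c_\alpha\Tr\bigl[X\,(dI_\R\otimes X_\B-X)^s\bigr]
 \label{eq:large-op}\\
 &\leq c_\alpha\bigl(d\,2^{-I_\alpha}-1\bigr)^s.
 \label{eq:large-sc}
\end{align}
Consequently, \eqref{eq:intro} holds for every $d\geq2$, where the direct code counts as an ensemble with one member.
\end{theorem}

\subsection{The encoding ensemble and its tests}
\label{sec:codes}

We recall the codes of \cite{Cheng}. For $2\leq d\leq r$, fix finitely many isometries $V_j:\M\to\R$ and weights $w_j>0$ with $\sum_jw_j=1$ and $\sum_jw_jV_jV_j^\dagger=(d/r)I_\R$. The $d$-dimensional coordinate subspaces with equal weights are one example. For a unitary $U$ on $\R$, write $J=UV_j$. The \emph{random code} draws $U$ from the Haar measure, then draws $j$ with probability
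\[
 p_j(U)=\frac{rw_j}{d}\Tr[J^\dagger\phi_\R J],
\]
and prepares the unit vector proportional to $J^\dagger\ket\phi_{\R\A}$. The condition on the weights makes the $p_j(U)$ sum to one and makes the average channel input equal to $\phi_\A$. The channel output and the test are given by
\begin{equation}
 p_j(U)\,\theta^{U,j}=\frac{rw_j}{d}\,J^\dagger\rho J,
 \qquad
 T^{U,j}=\frac{J^\dagger XJ}{dI_\M\otimes\Tr_\M[J^\dagger XJ]}+\frac1{d^2}\,\Pi_0,
 \label{eq:code}
\end{equation}
where $\Pi_0$ projects onto the kernel of the denominator. The quotient is defined by \eqref{eq:dimension}. Its denominator acts trivially on $\M$, so the partial trace passes to the numerator and $\Tr_\M T^{U,j}=I_\B/d$. We set $\avgeps(d)=\Exp_U\sum_jp_j(U)\,\eps^{U,j}$, where $\eps^{U,j}$ is the error \eqref{eq:test} of this code.

For $d\geq r$, fix an isometry $E:\R\to\M$. The \emph{direct code} prepares $E\ket\phi_{\R\A}$, so that its output is $E\rho E^\dagger$. Its test is that of \eqref{eq:code} with $EXE^\dagger$ in place of $J^\dagger XJ$.

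\subsection{A quadratic form}
\label{sec:form}

In this subsection and in Section~\ref{sec:tilting}, $X\geq0$ is an arbitrary operator and $s\in(0,1]$. For $\beta>0$, define
\[
 Z_\beta\coloneqq(X-\beta)_+,
 \qquad
 \mathrm d\mu(\beta)\coloneqq\tfrac12s(1+s)(2+s)\,\beta^{s-1}\dd\beta.
\]
The measure is normalized so that
\begin{equation}
 \int_0^\infty(x-\beta)_+^2\dd\mu(\beta)=x^{2+s},\qquad x\geq0.
 \label{eq:mu}
\end{equation}
For Hermitian $K$, put
\[
 \Q(K)\coloneqq\int_0^\infty\Tr\bigl[(Z_\beta K)^2\bigr]\dd\mu(\beta).
\]
The integrand equals $\Tr[(Z_\beta^{1/2}KZ_\beta^{1/2})^2]$. Hence $\Q$ is a convex quadratic form, and $0\leq K\leq K'$ implies $\Q(K)\leq\Q(K')$. It gives one lower bound for both quotients.

\begin{lemma}
\label{lem:quotient}
Let $\Pi$ be a projection, and let $S=\Pi S\Pi\geq0$ satisfy $\supp(\Pi X\Pi)\subseteq\supp S$. For either quotient,
\[
 \Tr\Bigl[X^{1+s}\,\frac{\Pi X\Pi}{S}\Bigr]\geq\int_0^\infty\Q\bigl(\Pi(S+t)^{-1}\bigr)\dd t.
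\]
\end{lemma}

\begin{proof}
By the arithmetic--geometric mean inequality, Cauchy--Schwarz, and \eqref{eq:mu},
\[
 \tfrac12\bigl(x^{1+s}y+xy^{1+s}\bigr)\geq(xy)^{1+s/2}
 \geq\int_0^\infty(x-\beta)_+(y-\beta)_+\dd\mu(\beta).
\]
Take for $x,y$ the eigenvalues $x_k,x_l$ of $X$, multiply by $|K_{kl}|^2$ in the corresponding eigenbasis, and sum. This gives $\Tr[X^{1+s}KXK]\geq\Q(K)$ for every Hermitian $K$. Choosing $K=\Pi(S+t)^{-1}$ and integrating over $t$ settles the logarithmic quotient.

For the symmetric quotient, choose $K=S^{-1/2}$. Diagonalize $S$ on the range of $\Pi$, with eigenvalues $\sigma_k$. Since $0\leq Z_\beta\leq X$, the entries $(Z_\beta)_{kl}$ in this basis vanish unless $\sigma_k,\sigma_l>0$. Summing over the remaining pairs, Cauchy--Schwarz gives
\[
 \Tr\bigl[(Z_\beta S^{-1/2})^2\bigr]
 =\sum_{k,l}\frac{|(Z_\beta)_{kl}|^2}{\sqrt{\sigma_k\sigma_l}}
 \geq\sum_{k,l}\int_0^\infty\frac{|(Z_\beta)_{kl}|^2\dd t}{(\sigma_k+t)(\sigma_l+t)}
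 =\int_0^\infty\Tr\bigl[(Z_\beta\Pi(S+t)^{-1})^2\bigr]\dd t.
\]
Integration over $\beta$ finishes the proof.
\end{proof}

The coefficient $c_\alpha$ comes from the following inequality, which we prove in Section~\ref{sec:tilting}.

\begin{proposition}
\label{prop:tilting}
For $X,Y\geq0$ and $s\in(0,1]$,
\begin{equation}
 \Tr\bigl[X^{1+s}\bigr]-\int_0^\infty\Q\bigl((X+Y+t)^{-1}\bigr)\dd t
 \leq s^s(1-s)^{1-s}\Tr[XY^s].
 \label{eq:tilting}
\end{equation}
\end{proposition}

\subsection{Error analysis}

\begin{proof}[Proof of Theorem~\ref{thm:coding}]
\emph{The direct code.}
Put $S=dI_\R\otimes X_\B$ and $Y=S-X$. Then $Y\geq0$ by \eqref{eq:dimension}, because $d\geq r$. Dropping $\Pi_0$ from the test and applying Lemma~\ref{lem:quotient} with $\Pi=I$, we get
\[
 1-\eps(d)\geq\Tr\Bigl[\rho\,\frac XS\Bigr]\geq\int_0^\infty\Q\bigl((X+Y+t)^{-1}\bigr)\dd t.
\]
As $\Tr[X^{1+s}]=1$, Proposition~\ref{prop:tilting} gives \eqref{eq:large-op}.

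\smallskip
\emph{The random code.}
For each fixed $j$, the operator $P=JJ^\dagger$ is a Haar-random projection of rank $d$ on $\R$. Put
\[
 \Pi=P\otimes I_\B,\qquad S_P=rP\otimes\Tr_\R[\Pi X],\qquad K_t=\Pi(S_P+t)^{-1}.
\]
Appendix~\ref{app:haar} gives the averages
\begin{equation}
 \frac rd\Exp\Pi=I,\qquad\frac rd\Exp S_P=X+Y,
 \qquad\text{where}\quad Y\coloneqq\frac{dr-1}{r^2-1}\,(rI_\R\otimes X_\B-X),
 \label{eq:haar}
\end{equation}
and $Y\geq0$ by \eqref{eq:dimension}. With $C_t=(X+Y+t)^{-1}$, we have
\[
 0\leq(K_t-C_t)(S_P+t\Pi)(K_t-C_t)=K_t-\Pi C_t-C_t\Pi+C_t(S_P+t\Pi)C_t.
\]
Averaging this with \eqref{eq:haar} yields $\frac rd\Exp K_t\geq C_t$. Next, \eqref{eq:code} gives $JT^{U,j}J^\dagger\geq\frac rd\cdot\frac{\Pi X\Pi}{S_P}$. We use, in order, \eqref{eq:test} with $\sum_jw_j=1$, Lemma~\ref{lem:quotient}, and the convexity and monotonicity of $\Q$:
\[
 1-\avgeps(d)
 \geq\frac{r^2}{d^2}\Exp\Tr\Bigl[\rho\,\frac{\Pi X\Pi}{S_P}\Bigr]
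 \geq\int_0^\infty\Exp\Q\Bigl(\frac rdK_t\Bigr)\dd t
 \geq\int_0^\infty\Q(C_t)\dd t.
\]
In the first inequality, pairs with $p_j(U)=0$ have $\Pi\rho\Pi=0$ and contribute to neither side. Proposition~\ref{prop:tilting} now gives \eqref{eq:small-op}.

\smallskip
\emph{The scalar bounds.}
Here we follow \cite{Cheng}. For $0<s\leq1$, the power $x^s$ is operator monotone and operator concave on $[0,\infty)$ \cite[Chapter~V]{Bhatia}. Thus $f(H)=\Tr[XH^s]$ is monotone and concave on positive operators, and $f(X)=1$. Let $H=mI_\R\otimes X_\B-X$ with $m=\max\{d,r\}$, and put $h=f(H)^{1/s}$. If $h>0$, then $f(H/h)=1$ and
\[
 f\Bigl(\frac{X+H}{1+h}\Bigr)\geq\frac{f(X)+h\,f(H/h)}{1+h}=1.
\]
If $h=0$, the left side is at least $1$ by monotonicity. Hence $1+h\leq f(X+H)^{1/s}=m\,2^{-I_\alpha}$, which proves \eqref{eq:small-sc} and \eqref{eq:large-sc}. To obtain \eqref{eq:intro}, omit the term $-1$ and note that $r(dr-1)\leq d(r^2-1)$ when $d\leq r$.
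\end{proof}

\section{Tilting by counting eigenvalues}
\label{sec:tilting}

Let $N(H)$ be the number of strictly positive eigenvalues of a Hermitian operator $H$, with multiplicity. It is the largest dimension of a subspace on which the quadratic form of $H$ is positive definite. Therefore $N$ is nondecreasing in the operator order and invariant under $H\mapsto G^\dagger HG$ for invertible $G$. In particular, for $Z\geq0$, $S>0$, and $\gamma>0$, the integer $N(\gamma Z-S)$ counts the eigenvalues of $S^{-1/2}ZS^{-1/2}$ above $1/\gamma$. Summing $\lambda^p=\int_{1/\lambda}^\infty p\gamma^{-p-1}\dd\gamma$ over the positive eigenvalues $\lambda$ gives
\begin{equation}
 \Tr\bigl[(ZS^{-1})^p\bigr]=\int_0^\infty N(\gamma Z-S)\,\frac{p\dd\gamma}{\gamma^{p+1}},\qquad p=1,2.
 \label{eq:count}
\end{equation}
We also need three instances of Euler's beta integral. For $0<s<1$, $x\geq0$, and $a,\gamma>0$,
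\begin{gather}
 x^s=\frac{\sin\pi s}{\pi}\int_0^\infty t^s\Bigl(\frac1t-\frac1{t+x}\Bigr)\dd t,
 \label{eq:power}\\
 \int_0^\infty\frac{(2+s)\,\gamma^{1+s}}{(a+\gamma)^{3+s}}\dd\gamma=\frac1a,
 \qquad
 \int_0^\infty\frac{(1+s)(2+s)\,a^s}{(a+\gamma)^{3+s}}\dd a=\frac1{\gamma^2}.
 \label{eq:beta}
\end{gather}
Below, multiple integrals run over $(0,\infty)$ in each variable. Their integrands are nonnegative, so Tonelli's theorem allows any order of integration.

\begin{proof}[Proof of Proposition~\ref{prop:tilting}]
Restricting to $\supp(X+Y)$ changes neither side of \eqref{eq:tilting}. Where $X+Y>0$, both sides are continuous in $X$ and $s$. We may therefore assume $X>0$ and $s<1$. Define
\[
 g(a)\coloneqq\int_0^\infty\Q\bigl((aX+Y+t)^{-1}\bigr)\dd t,\qquad a>0.
\]

\emph{Step 1: a spectral measure.}
This step is adapted from \cite{CLsharp}. For $v\in[0,1]$ and $S\geq0$, the map $L_v(S):Z\mapsto(1-v)SZ+vZS$ is positive semidefinite for the Hilbert--Schmidt inner product, and it is linear in $S$. For $S>0$ and Hermitian $Z$,
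\[
 \int_0^\infty\Tr\bigl[(Z(S+t)^{-1})^2\bigr]\dd t=\int_0^1\bigl\langle Z,L_v(S)^{-1}Z\bigr\rangle\dd v.
\]
Indeed, in an eigenbasis of $S$ both sides give $|Z_{kl}|^2$ the weight $(\ln\sigma_k-\ln\sigma_l)/(\sigma_k-\sigma_l)$, read as $1/\sigma_k$ when the eigenvalues agree. Put $\Gamma_v=L_v(X)^{-1/2}L_v(Y)L_v(X)^{-1/2}\geq0$. Since $Z_\beta$ commutes with $X$, we have $L_v(X)^{-1/2}Z_\beta=X^{-1/2}Z_\beta$, and so
\[
 g(a)=\int_0^\infty\!\!\int_0^1\bigl\langle X^{-1/2}Z_\beta,\,(a+\Gamma_v)^{-1}(X^{-1/2}Z_\beta)\bigr\rangle\dd v\dd\mu(\beta)
 =\int_{[0,\infty)}\frac{\mathrm d\nu(\xi)}{a+\xi}.
\]
Here $\nu$ is the spectral measure of $\Gamma_v$ in the vector $X^{-1/2}Z_\beta$, integrated over $v$ and $\beta$. It is positive and independent of $a$. By \eqref{eq:mu}, its mass is $\int\Tr[X^{-1}Z_\beta^2]\dd\mu(\beta)=\Tr[X^{1+s}]$. The weighted arithmetic--geometric mean inequality $1+\xi\geq(1/s)^s(\xi/(1-s))^{1-s}$ now gives
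\[
 \Tr\bigl[X^{1+s}\bigr]-g(1)=\int\frac{\xi}{1+\xi}\dd\nu(\xi)\leq s^s(1-s)^{1-s}\int\xi^s\dd\nu(\xi).
\]
It remains to prove the moment bound $\int\xi^s\dd\nu\leq\Tr[XY^s]$.

\smallskip
\emph{Step 2: counting.}
Apply \eqref{eq:count} with $p=2$, and then use $Z_\beta\geq X-\beta$:
\begin{align}
 g(a)&=(1+s)(2+s)\iiint N\bigl(\gamma Z_\beta-aX-Y-t\bigr)\,\frac{s\beta^{s-1}}{\gamma^3}\dd\beta\dd t\dd\gamma\notag\\
 &\geq(1+s)(2+s)\iiint N\bigl((\gamma-a)X-Y-(t+\gamma\beta)\bigr)\,\frac{s\beta^{s-1}}{\gamma^3}\dd\beta\dd t\dd\gamma\notag\\
 &=(1+s)(2+s)\iint N(\gamma X-Y-\tau)\,\frac{\tau^s}{(a+\gamma)^{3+s}}\dd\tau\dd\gamma.
 \label{eq:count-bound}
\end{align}
For the last line, substitute $\tau=t+\gamma\beta$ and integrate over $0<\beta<\tau/\gamma$, which produces $(\tau/\gamma)^s$. The count vanishes for $\gamma\leq a$, so we may then replace $\gamma$ by $\gamma+a$.

With $Y$ replaced by $0$, the last line of \eqref{eq:count-bound} equals $\Tr[X^{1+s}]/a$. This follows from $(1+s)\int_0^\infty N(\gamma X-\tau)\tau^s\dd\tau=\gamma^{1+s}\Tr[X^{1+s}]$ and the first integral in \eqref{eq:beta}. Subtracting \eqref{eq:count-bound} from this identity, we obtain
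\begin{equation}
 \int\Bigl(\frac1a-\frac1{a+\xi}\Bigr)\dd\nu(\xi)
 \leq(1+s)(2+s)\iint\Delta(\gamma,\tau)\,\frac{\tau^s}{(a+\gamma)^{3+s}}\dd\tau\dd\gamma,
 \label{eq:difference}
\end{equation}
where $\Delta(\gamma,\tau)\coloneqq N(\gamma X-\tau)-N(\gamma X-Y-\tau)\geq0$.

\smallskip
\emph{Step 3: integration over $a$.}
Multiply \eqref{eq:difference} by $a^s\sin(\pi s)/\pi$ and integrate over $a>0$. Using \eqref{eq:power} on the left and the second integral in \eqref{eq:beta} on the right, we find
\begin{align*}
 \int\xi^s\dd\nu(\xi)
 &\leq\frac{\sin\pi s}{\pi}\iint\Delta(\gamma,\tau)\,\frac{\tau^s}{\gamma^2}\dd\gamma\dd\tau\\
 &=\frac{\sin\pi s}{\pi}\int_0^\infty\tau^s\Tr\bigl[X\bigl(\tau^{-1}-(Y+\tau)^{-1}\bigr)\bigr]\dd\tau
 =\Tr[XY^s].
\end{align*}
The first equality is \eqref{eq:count} with $p=1$, applied to each term of $\Delta$. The second is \eqref{eq:power} applied to the eigenvalues of $Y$.
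\end{proof}

\begin{remark}
The argument also proves the sharp tilting inequality \cite[Theorem~4 and Proposition~5]{CLsharp} for matrices $A,B\geq0$ and $\alpha\in[1/2,1)$. Take $X=A^\alpha$, $Y=B^\alpha$, $\Pi=I$, and $S=X+Y$. Lemma~\ref{lem:quotient} and Proposition~\ref{prop:tilting} give, for either quotient,
\[
 \Tr\Bigl[A\,\frac{B^\alpha}{A^\alpha+B^\alpha}\Bigr]
 =\Tr\bigl[X^{1+s}\bigr]-\Tr\Bigl[X^{1+s}\frac XS\Bigr]
 \leq c_\alpha\Tr\bigl[A^\alpha B^{1-\alpha}\bigr].
\]
Cheng and Liu also determine the equality cases and treat infinite dimensions. The coding theorem needs neither, and we do not address them.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We have reproved Cheng's one-shot bound for entanglement generation with its codes, decoders, and constants unchanged. One quadratic form serves both parts of the argument. Its convexity and monotonicity handle the average over codes, and its construction from the truncations $(X-\beta)_+$ turns the moment bound into a comparison of eigenvalue counts. Epstein's theorem and log-majorization are not needed. Operator concavity of fractional powers enters only when the operator bounds are converted into scalar ones.

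\appendix
\section{The Haar average}
\label{app:haar}

We include the standard computation behind \eqref{eq:haar}; compare \cite{HHWY}. Let $P$ be a Haar-random projection of rank $d$ on $\R$, where $r\geq2$. Unitary invariance gives $\Exp P=(d/r)I_\R$. Let $\R'$ be a copy of $\R$, and let $F$ be the swap on $\R\R'$. The operator $\Exp[P\otimes P]$ commutes with every $U\otimes U$, so it is a linear combination of $I$ and $F$. Its trace is $d^2$ and its trace against $F$ is $d$, which determines the coefficients:
\[
 \frac{r^2}{d}\Exp[P\otimes P]=\kappa r\,I+(1-\kappa)F,\qquad\kappa=\frac{dr-1}{r^2-1}.
\]
Multiply by $I_\R\otimes X_{\R'\B}$ and trace out $\R'$. The left side becomes $\frac rd\Exp S_P$, and the right side becomes $\kappa rI_\R\otimes X_\B+(1-\kappa)X=X+Y$.

\end{document}
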